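# The accuracy of subsampling confidence intervals: a sharp three-halves law, and guaranteed coverage for a LIFT measure

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval for a LIFT measure can be formed by splitting the validation data into $q$ subsamples and applying Student's formula to the $q$ estimates. These estimates are discrete, which rules out the usual Edgeworth arguments. We show that Student's formula itself removes much of the effect of discreteness. Suppose that the standardized estimates, of any kind, are independent and within Kolmogorov distance $\epsilon$ of the standard normal law. For fixed $q\ge6$, the two-sided coverage error is determined by the expectations of one even function, up to a remainder $O(\epsilon^{3/2})$. The exponent $3/2$ is sharp.

For the %response we obtain more. Suppose that $q\ge5$, that the contacted fraction stays away from one, and that the response curve has two suitably bounded derivatives near the cutoff. Then the coverage error is $O(1/v)$, where $v$ is the binomial variance of the number of contacted responders. It follows that the plus four type correction of Jiang and Zhao, with a large enough (nonexplicit) constant, gives at least nominal coverage in finite samples, even for response rates arbitrarily close to 0 or 1. No constant does this for the binomial or local estimation intervals.

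**Keywords:** batching, confidence interval, coverage error, decoupling, Fourier restriction, lattice distribution, LIFT, plus four correction, %response, subsampling

## 1 Introduction

A LIFT chart shows how well a scoring rule finds responders when only the highest scoring subjects are contacted. Jiang and Zhao (2014, 2015) found the asymptotic variance of the plotted values. It involves the response probability at the cutoff, and they proposed two ways to deal with this unknown quantity. One estimates it by local averaging. The other avoids it by applying Student's formula to estimates from $q$ subsamples. Both methods failed in their simulations when a proportion was close to one. They repaired the second by adding $2/n^2$ to the variance estimate, where $n$ is the denominator of the proportion. The repaired interval covered well for $q=5,10,20$, but its only theoretical support is a limit theorem to which the correction makes no difference.

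One might doubt that anything better can be proved. With $m$ validation subjects, the estimated %response has atoms of order $m^{-1/2}$. Such atoms usually make coverage oscillate at that order, whereas a correction $c/n^2$ raises coverage only by order $1/m$. This objection is correct for the binomial and local estimation intervals (Proposition 4). It is wrong for subsampling.

The reason has little to do with the particular estimator. Student's interval depends on the subsample estimates through their sum and their sum of squares, that is, through a sum of independent points on a parabola. The curvature of the parabola limits how irregular this sum can be. Our first result gives the exact size of the gain. For $q\ge6$, a normal approximation of accuracy $\epsilon$ for the subsample estimates determines the coverage, apart from an explicit linear term, to accuracy $\epsilon^{3/2}$ (Propositions 1 and 2). No moments, smoothness or independence within subsamples are assumed.

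Our second result concerns the interval that Jiang and Zhao recommend, which is centered at the whole sample estimate. For the %response, with $q\ge5$ and a smooth response curve near the cutoff, its coverage error has order at most $1/m$. The bound remains useful for small contacted fractions and extreme response rates. A correction $c/n^2$ can therefore absorb the entire error, in small samples as well as large ones (Proposition 3 and Corollary 3).

Section 2 defines the intervals and discusses earlier work. Section 3 treats arbitrary estimators, and Section 4 treats the %response. Section 5 describes what remains unproved. The longer proofs are in Appendices A and B.

## 2 LIFT measures and subsampling intervals

### 2.1 Notation and definitions

Each subject has a response $Y\in\{0,1\}$ and a score from a given scoring rule. Let the *rank* $U$ be the fraction of the population that scores higher, with ties broken by independent randomization. Then $U$ is uniform on $(0,1)$. Define
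$$\Lambda(x)=P(Y=1\mid U=x),\qquad \pi(x)=x^{-1}\int_0^x\Lambda(x')\,dx'.$$
For a contacted fraction $r$, write $\Lambda=\Lambda(r)$ and $\pi=\pi(r)$, and let $\pi_0=EY$. The four LIFT measures are the %response $\pi$, the lift $\pi/\pi_0$, the %captured.response $r\pi/\pi_0$, and the expected profit, which is an affine function of $(\pi,\pi_0)$.

The validation sample has $m=qb$ iid subjects, divided without reference to the data into $q$ subsamples of size $b$. We assume throughout that $k=rb$ is a positive integer, and put $n=qk=rm$. The whole sample estimate $\tilde\pi$ is the proportion of responders among the $n$ highest scores. The estimate $\tilde\pi_j$ is the proportion among the $k$ highest scores of subsample $j$. The other measures are estimated by also replacing $\pi_0$ with the corresponding sample proportion.

### 2.2 The intervals

Let $\tilde\theta_1,\dots,\tilde\theta_q$ be independent estimates of a parameter $\theta$, with sample mean $\bar\theta$ and sample variance $s^2$. Fix $\alpha\in(0,1)$, and let $t$ be the $1-\alpha/2$ quantile of the $t_{q-1}$ distribution. Let $\sigma>0$ be a scale for one estimate. We first consider
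$$\bar\theta\pm t\sqrt{s^2/q+w\sigma^2},\tag{1}$$
where $w\sigma^2\ge0$ is a nonrandom addition to the variance estimate. The ordinary interval has $w=0$. For the %response we also consider
$$\tilde\pi\pm t\sqrt{s^2/q+c/n^2}.\tag{2}$$
With $c=2$, this is the interval of Jiang and Zhao (2014, Section 8).

Put $T_j=(\tilde\theta_j-\theta)/\sigma$. For $x\in\mathbb R^q$ write $S_1=\sum x_j$ and $S_2=\sum x_j^2$. Interval (1) covers $\theta$ exactly when $T=(T_1,\dots,T_q)$ lies in
$$\mathcal C=\{x:S_2-\rho S_1^2+y\ge0\},\qquad \rho=\frac1q+\frac{q-1}{qt^2},\quad y=q(q-1)w.\tag{3}$$
Let $Z=(Z_1,\dots,Z_q)$ be standard normal, and define
$$P_0(w)=P(Z\in\mathcal C),\qquad g(x)=P\{(x,Z_2,\dots,Z_q)\in\mathcal C\}.$$
The function $g$ is even.

The letter $C$ denotes a positive constant that may change from line to line and may depend on $q$ and $\alpha$. At $x=Z$, the form $S_2-\rho S_1^2$ is distributed as $\chi^2_{q-1}-(q-1)t^{-2}\chi_1^2$, with independent terms. For $q\ge5$ its density is bounded, continuous and positive. Hence
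$$C^{-1}\min(w,1)\le P_0(w)-(1-\alpha)\le Cw.\tag{4}$$

### 2.3 Relation to the literature

Ibragimov and Müller (2010) study the first order validity of subsample $t$ intervals. In simulation analysis, the uncorrected forms of (1) and (2) are known as batching and sectioning-batching. The closest work is He and Lam (2021), who obtain coverage errors of order $1/m$. For batching they assume a smooth Edgeworth expansion of the distribution function of $T_j$. For the whole sample center they assume a smooth function of means and Cramér's condition. The %response satisfies neither set of assumptions. Ash and Hughes-Oliver (2022) develop first order inference for the closely related hit enrichment curves. Hall, Hyndman and Fan (2004) study coverage accuracy for kernel smoothed ROC estimates.

For quadratic forms in iid sums, Bentkus and Götze (1997) and Götze and Zaitsev (2014) obtain the rate $1/m$ without Cramér's condition, in dimensions at least nine and five respectively. This settles subsampling for a sample mean, and we use the latter theorem conditionally in proving Proposition 3. Proposition 1 has no sum structure available and needs a different method.

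Kuchibhotla, Balakrishnan and Wasserman (2024) use the range of the subsample estimates. They bound the undercoverage of that different interval by a quantity quadratic in the median bias.

The plus four idea is due to Agresti and Coull (1998). Brown, Cai and DasGupta (2002) analyze the oscillating coverage of binomial intervals, and Decrouez and Hall (2014) reduce it by sample splitting. Finite sample guarantees for bounded means are studied by Romano and Wolf (2000) and Ming et al. (2026). These results do not involve an estimated cutoff.

## 3 Coverage for an arbitrary estimator

**Proposition 1** *Let $0\le w\le1$ and $0<\epsilon\le1/2$. Let $T_1,\dots,T_q$ be independent, with*
$$\sup_x|P(T_j\le x)-\Phi(x)|\le\epsilon,\qquad j=1,\dots,q.\tag{5}$$
*Define $\mathcal R$ by*
$$P(T\in\mathcal C)=P_0(w)+\sum_{j=1}^q\{Eg(T_j)-Eg(Z_1)\}+\mathcal R.\tag{6}$$
*If $q\ge6$, then $|\mathcal R|\le C\epsilon^{3/2}$, where $C$ depends only on $q$ and $\alpha$. If $q=5$, then $|\mathcal R|\le C_{\alpha,\delta}\,\epsilon^{3/2-\delta}$ for every $\delta>0$.*

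Replacing the coordinates one at a time gives only $O(\epsilon)$. The value of (6) is that its linear term can be controlled with smooth test functions. Expansions for such functions do not require Cramér's condition (Götze and Hipp 1978), and the leading effects of bias and skewness vanish on even functions. Write $\|h\|_{C^l}=\max_{0\le i\le l}\sup|h^{(i)}|$.

**Corollary 1** *Assume the conditions of Proposition 1 with $q\ge6$. Suppose that, for some integer $2\le l\le q-4$,*
$$|Eh(T_j)-Eh(Z_1)|\le\epsilon^2\|h\|_{C^l}\quad\text{for all } j \text{ and all even } h\in C^l.\tag{7}$$
*Then $|P(T\in\mathcal C)-P_0(w)|\le C\epsilon^{3/2}$.*

The exponent is sharp in both statements.

**Proposition 2** *Let $q\ge5$, and let $w=w(\epsilon)\to0$ as $\epsilon\to0$. For all small $\epsilon$ there are iid $T_j$ satisfying (5), and (7) with $l=2$, for which the sum in (6) is $o(\epsilon^{3/2})$ and*
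$$P(T\in\mathcal C)\le P_0(w)-\epsilon^{3/2}/C.$$

**Remark 1** Usually $\epsilon$ and $\sigma$ both have order $m^{-1/2}$. By (4), a variance addition of order $m^{-7/4}$ then guarantees nominal coverage under (5) and (7) for large $m$, and no smaller order does. An addition of order $m^{-2}$ can therefore be justified only by further properties of the estimator.

**Corollary 2** *Fix $q\ge6$, $r\in(0,1)$ and the population. Suppose that $\Lambda(\cdot)$ is twice continuously differentiable near $r$, and that the response rates of contacted and uncontacted subjects both lie in $(0,1)$. For each of the four LIFT measures (excluding a constant profit), interval (1) with $w=0$ has coverage $1-\alpha+O(m^{-3/4})$.*

## 4 Guaranteed coverage for the %response

Fix $K\ge2$.

**Condition 1:** $r\le1-1/K$ and $0<\pi<1$. On the interval $|x-r|\le r/K$, the function $\Lambda(\cdot)$ is twice continuously differentiable and
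$$|\Lambda(x)-\pi|+r|\Lambda'(x)|+r^2|\Lambda''(x)|\le K\pi(1-\pi).$$

Nothing is required away from the cutoff. A single $K$ covers every $r\le0.9$ and every curve whose logit has its first two derivatives bounded by a given number, whatever the intercept. This includes both simulation models of Jiang and Zhao (2014), and response rates arbitrarily close to 0 or 1.

Put
$$v=n\pi(1-\pi),\qquad \lambda=\frac{\Lambda-\pi}{\sqrt{\pi(1-\pi)}}.$$

**Proposition 3** *Let $q\ge5$ and assume Condition 1. For every $c\ge0$, interval (2) satisfies*
$$\left|P(\text{(2) covers }\pi)-P_0\!\left(\frac{c}{qv\{1+(1-r)\lambda^2\}}\right)\right|\le\frac Cv,$$
*where $C$ depends only on $q$, $\alpha$ and $K$.*

The factor $1+(1-r)\lambda^2$ is the variance ratio found by Jiang and Zhao.

**Corollary 3** *For $q\ge5$ there is a constant $c=c(q,\alpha,K)$ such that*
$$1-\alpha\le P(\text{(2) covers }\pi)\le1-\alpha+C/v$$
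*for all $m$, $r$ and populations that satisfy Condition 1 and have $rm/q$ a positive integer.*

**Remark 2** For a fixed population and a fixed $r$, the correction lengthens the subsampling interval by only $O_p(m^{-3/2})$. Using $\alpha/9$ in place of $\alpha$ gives a simultaneous finite sample guarantee at the first nine deciles, if Condition 1 holds at each. When $\pi_0$ is known, all four LIFT measures are known affine functions of $\pi$ and inherit these guarantees.

The other two closed form methods cannot be repaired in this way. Let $z=\Phi^{-1}(1-\alpha/2)$, and consider
$$\tilde\pi\pm z\sqrt{\tilde v/n+c/n^2}.$$
The binomial method uses $\tilde v=\tilde\pi(1-\tilde\pi)$. The local estimation method adds $(1-r)(\tilde\pi-\tilde\Lambda)^2$, where $\tilde\Lambda$ averages the responses whose scores are within $m^{-1/3}$ of the sample cutoff. The next result is an instance of the oscillation described by Brown, Cai and DasGupta (2002).

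**Proposition 4** *Let $r=1/2$, let the score be uniform on $(0,1)$, and let $Y$ be an independent fair coin. For either method and every fixed $c\ge0$,*
$$\liminf_{n\to\infty}\sqrt n\,\{\text{coverage}-(1-\alpha)\}<0.$$

**Proof:** By Hoeffding's inequality, $\tilde v=1/4+O(m^{-2/3}\log m)$ outside an event of probability $O(1/m)$. The half-width multiplied by $n$ is then $z\sqrt n/2+o(1)$. There are infinitely many even $n$ for which $z\sqrt n/2$ has fractional part in $[0.7,0.8]$. Let $j$ be its integer part. Since $n\tilde\pi\sim Bin(n,1/2)$, the coverage along this sequence is
$$P(|n\tilde\pi-n/2|\le j)+O(1/n)=2\Phi\{(2j+1)/\sqrt n\}-1+O(1/n).$$
Finally, $(2j+1)/\sqrt n\le z-0.4/\sqrt n$. Q.E.D.

## 5 Discussions

Subsampling was proposed for LIFT measures as a way to avoid a nuisance parameter. Our results show that it also has a more accurate coverage probability than the normal intervals can offer on discrete data. This is what allows a very small correction to yield a finite sample guarantee.

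The constant in Corollary 3 is not explicit, and we have not shown that $c=2$ suffices. All results concern two-sided intervals with $q$ fixed, so the usual extra length of a $t$ interval remains. We do not determine the best exponent for $q\le4$, or whether the loss $\delta$ at $q=5$ is needed. For measures that involve an unknown $\pi_0$, we have proved only Corollary 2, whose rate need not be optimal for them.

## Appendix A: Proofs for an arbitrary estimator

In this appendix $\pi=3.14\ldots$. For $\xi=(\xi_1,\xi_2)$ put $e_\xi(x)=\exp\{i(\xi_1x+\xi_2x^2)\}$, and let $B_R=\{|\xi|\le R\}$. For $f$ supported in $[0,2]$, put $\mathcal Ef(\xi)=\int fe_\xi\,dx$. We use two theorems about the parabola.

*Restriction* (Fefferman 1970; Zygmund 1974; see Stein 1993, Chapter IX). For $p>4$,
$$\|\mathcal Ef\|_{L^p(\mathbb R^2)}\le C_p\|f\|_\infty.\tag{8}$$

*Decoupling* (Bourgain and Demeter 2015). Let $R\ge1$ and $\delta>0$, and let $J$ run over a partition into intervals of length $R^{-1/2}$. With the weight $\omega_R(\xi)=(1+|\xi|/R)^{-100}$,
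$$\|\mathcal Ef\|^2_{L^6(B_R)}\le C_\delta R^\delta\sum_J\|\mathcal E(f1_J)\|^2_{L^6(\omega_R)}.\tag{9}$$

In the following lemma the loss must be a power of $N$ alone, since a power of $1/\epsilon$ would spoil the endpoint $3/2$. We achieve this by almost orthogonality at distant frequencies, in the spirit of the loss removal argument of Tao (1999).

**Lemma 1** *Let $0<\epsilon\le1$. Let $\nu$ be a complex measure on $[0,1]$ with $|\nu|(I)\le\epsilon$ for every interval $I$ of length $\epsilon$, and put $F(\xi)=\int e_\xi\,d\nu$. For $4<p<6$, $\delta>0$ and $1\le N\le1/\epsilon$, every disc $B$ of radius $N/\epsilon$ satisfies*
$$\int_B|F|^p\le C_{p,\delta}N^{4-p/2+\delta}.$$

**Proof:** We may take $\delta$ small. Multiplying $\nu$ by some $e_{\xi'}$ preserves the hypothesis, so we may center $B$ at zero. Put $h=\epsilon/N$ and write
$$e_\xi(x)=h^{-1}\int_x^{x+h}e_\xi(x')\exp\{i\xi_1(x-x')+i\xi_2(x^2-x'^2)\}\,dx'.$$
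Expanding the last exponential gives
$$F(\xi)=\sum_{a,a'\ge0}\frac{(ih\xi_1)^a(3ih\xi_2)^{a'}}{a!\,a'!}\,\mathcal Ef_{aa'}(\xi),$$
where
$$f_{aa'}(x')=h^{-1}\int_{[x'-h,x']}\Big(\frac{x-x'}h\Big)^a\Big(\frac{x^2-x'^2}{3h}\Big)^{a'}d\nu(x).$$
On $B$ the coefficients are bounded by the summable sequence $3^{a'}/(a!\,a'!)$. Norm bounds for the $\mathcal Ef_{aa'}$ therefore transfer to $F$ by Minkowski's inequality. Each $f=f_{aa'}$ is supported in $[0,2]$ and satisfies
$$|f|\le N,\qquad \int_J|f|\le3|J|\quad\text{for intervals with }|J|\ge\epsilon.\tag{10}$$
Taking $N=1$ and using (8), we obtain
$$\int_{B'}|F|^{p'}\le C_{p'}\quad\text{for } p'>4 \text{ and every disc } B' \text{ of radius } 1/\epsilon.\tag{11}$$

*The case $N\le\epsilon^{-1/4}$.* Cover $B$ by $O(N^2)$ grid squares of side $1/\epsilon$. In the intersection of each square with $B$, choose a point $\xi^{(l)}$ that maximizes $|F|$. These points can be divided into four classes, each $1/\epsilon$-separated.

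By van der Corput's lemma, $|\int_0^2e_\xi\,dx|\le C|\xi|^{-1/2}$. Within a class, the Gram matrix of the functions $e_{\xi^{(l)}}$ in $L^2[0,2]$ thus has absolute row sums at most $2+CN^2\epsilon^{1/2}\le C$. It follows that
$$\sum_l|\mathcal Ef(\xi^{(l)})|^2\le C\|f\|_2^2\le CN,$$
and the bound $CN$ also holds for $F$. Put $\eta=p-4-2\delta\in(0,2)$. By (11) and Hölder's inequality,
$$\int_B|F|^p\le C\sum_l|F(\xi^{(l)})|^\eta\le CN^{\eta/2}(N^2)^{1-\eta/2}=CN^{4-p/2+\delta}.$$

*The case $N>\epsilon^{-1/4}$.* Put $R=N/\epsilon\le N^5$. The intervals in (9) have length $|J|=R^{-1/2}\ge\epsilon$. By (10), $|\mathcal E(f1_J)|\le3|J|$. Plancherel's identity in $\xi_1$ gives $\int|\mathcal E(f1_J)|^2\omega_R\le CRN|J|$. Hence
$$\int|\mathcal E(f1_J)|^6\omega_R\le CRN|J|^5=CN|J|^3.$$
Now (9) gives $\int_B|F|^6\le CN^{1+\delta'}$ for any $\delta'>0$. Also $\int_B|F|^{4+\delta'}\le CN^2$ by (11). Hölder's inequality between these two bounds proves the lemma when $\delta'$ is small. Q.E.D.

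**Proof of Proposition 1:**

*Step 1: removing the tails.* Let $\mu_j$ be the law of $T_j$, let $\gamma=N(0,1)$, and put $\Delta_j=\mu_j-\gamma$. A section of $\mathcal C$ parallel to a coordinate axis is a union of at most two intervals. Replacing coordinates one at a time therefore gives
$$\sup_x|P\{(x,T_2,\dots,T_q)\in\mathcal C\}-g(x)|\le C\epsilon.$$
If $\mu_1$ is changed to $\mu_1'$, the change in $\mathcal R$ is the integral of this difference against $\mu_1'-\mu_1$.

Put $M=\sqrt{2\log(1/\epsilon)}$, so that $P(|T_j|>M)\le3\epsilon$. Replacing each $T_j$ in turn by $T_jI(|T_j|\le M)$ changes $\mathcal R$ by $O(\epsilon^2)$. We may thus assume that
$$|\Delta_j(I)|\le8\epsilon\ \text{ for all intervals } I,\qquad \mu_j\{|x|\ge a\}\le3e^{-a^2/2}\ \text{ for } a\ge0.\tag{12}$$

*Step 2: an inversion formula.* Fix a small $\beta>0$, to be chosen in Step 3. For a measure $\nu$ on the line define
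$$\hat\nu(\xi)=\int e^{\beta x^2}e_\xi(x)\,d\nu(x).$$
Then $|\hat\mu_j|\le C$. With $z=\beta+i\xi_2$,
$$\hat\gamma(\xi)=(1-2z)^{-1/2}e^{-\xi_1^2/\{2(1-2z)\}},\qquad|\hat\gamma(\xi)|\le C(1+|\xi|)^{-1/2}.\tag{13}$$

Let $L\ge1$. The indicator of any bounded interval has Selberg's continuous majorant and minorant, each within $L^1$ distance $2\pi/L$ of it and with Fourier transform supported in $[-L,L]$ (Vaaler 1985). Average these over the intervals $[0,a]$ with weight $\beta e^{-\beta a}da$. We obtain functions $E_-(x)\le e^{-\beta x}I(x\ge0)\le E_+(x)$. Their transforms $\mathcal F_\pm(\xi_2)=\int E_\pm(x)e^{-i\xi_2x}dx$ vanish outside $[-L,L]$ and differ from $1/z$ by at most $2\pi/L$.

Put $Q=S_2-\rho S_1^2+y$ and $H_\pm=e^{\beta Q}E_\pm(Q)$, so that $H_-\le1_{\mathcal C}\le H_+$. We use Fourier inversion for $E_\pm$ together with the identity
$$e^{-z\rho S_1^2}=(4\pi\rho z)^{-1/2}\int e^{-\xi_1^2/(4\rho z)}e^{i\xi_1S_1}\,d\xi_1.$$
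They give
$$\int H_\pm\,d(\nu_1\otimes\dots\otimes\nu_q)=\int\mathcal K_\pm\prod_j\hat\nu_j\,d\xi,\qquad
\mathcal K_\pm(\xi)=\frac{\mathcal F_\pm(\xi_2)\,e^{zy-\xi_1^2/(4\rho z)}}{2\pi(4\pi\rho z)^{1/2}}.\tag{14}$$
Let $\mathcal K$ be the same kernel with $1/z$ in place of $\mathcal F_\pm$. Since $|e^{-\xi_1^2/(4\rho z)}|=e^{-\beta\xi_1^2/(4\rho|z|^2)}$, we have $|\mathcal K|\le C(1+|\xi|)^{-3/2}$ and
$$|\mathcal K_\pm|\le C(1+|\xi|)^{-3/2}e^{-|\xi|^2/(CL^2)},\qquad|\mathcal K_\pm-\mathcal K|\le CL^{-1}(1+|\xi|)^{-1/2}.\tag{15}$$
Letting $L\to\infty$ shows that, for probability measures,
$$(\nu_1\otimes\dots\otimes\nu_q)(\mathcal C)=\int\mathcal K\prod_j\hat\nu_j\,d\xi\quad\text{if}\quad\int(1+|\xi|)^{-1/2}\prod_j|\hat\nu_j|\,d\xi<\infty.\tag{16}$$

Now take $L=\epsilon^{-3/2}$. Telescoping twice gives
$$\bigotimes_j\mu_j=\gamma^{\otimes q}+\sum_j\gamma\otimes\dots\otimes\Delta_j\otimes\dots\otimes\gamma+\sum_{i<j}\nu^{ij}.$$
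Here $\nu^{ij}$ has the factors $\Delta_i,\Delta_j$ in positions $i,j$, the factor $\gamma$ in the other positions before $j$, and $\mu_l$ in each position $l>j$.

The first two terms form a linear combination of product probability measures, each having at least $q-1\ge4$ normal factors. By (13)–(15), $H_+-H_-$ has integral at most $C/L$ under each of these. Consequently
$$|\mathcal R|\le C\epsilon^{3/2}+C\sum_{i<j}\ \sum_{R=1,2,4,\dots}R^{-3/2}e^{-R^2/(CL^2)}I_{ij}(R),\tag{17}$$
where $I_{ij}(R)$ is the integral over $B_R$ of the modulus of the product of the $q$ transforms belonging to $\nu^{ij}$.

*Step 3: bounds for the transforms.* Fix $0<\delta\le1/100$. Let $\mu$ be $\gamma$ or any $\mu_j$. For small enough $\beta$, we claim that
$$\int_{B_{N/\epsilon}}|\hat\mu|^p\le CN^{4-p/2+2\delta},\qquad p\in\{5,11/2\},\quad1\le N\le1/\epsilon,\tag{18}$$
$$\|\hat\Delta_j\|_{L^5(B_R)}\le C(\epsilon R)^{9/10},\qquad1\le R\le1/\epsilon.\tag{19}$$

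For an integer $l$, let $F_l$ be the contribution of $[l,l+1)$ to $\hat\mu$. By (12), $\|F_l\|_\infty\le Ce^{-l^2/4}$, and $\mu(I)\le9\epsilon$ whenever $|I|=\epsilon$. Translation of $[l,l+1)$ to $[0,1)$ acts on frequencies by the area preserving map $(\xi_1,\xi_2)\mapsto(\xi_1+2l\xi_2,\xi_2)$. The image of a disc is covered by $C(1+l^2)$ discs of the same radius. Lemma 1 therefore gives
$$\int_{B_{N/\epsilon}}|F_l|^{p-\delta}\le Ce^{20\beta l^2}N^{4-p/2+2\delta}.$$
Multiply by $\|F_l\|_\infty^\delta$, take $p$th roots, and sum over $l$. The sum converges for $\beta<\delta/100$, which proves (18).

Next let $F_l$ denote the contribution of $[l,l+1)$ to $\hat\Delta_j$, and put $\psi(x)=e^{\beta x^2}e_\xi(x)$. Integration by parts gives
$$F_l(\xi)=\psi(l+1)\Delta_j([l,l+1))-\int_l^{l+1}(i\xi_1+2zx)\psi(x)\Delta_j([l,x])\,dx.$$
By (12) and (8), $\|F_l\|_{L^{9/2}(B_R)}\le Ce^{3\beta l^2}\epsilon R$. Again $\|F_l\|_\infty\le Ce^{-l^2/4}$. Use $\|F_l\|_5\le\|F_l\|_{9/2}^{9/10}\|F_l\|_\infty^{1/10}$ and sum over $l$ to obtain (19).

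*Step 4: summation.* For $R\le1/\epsilon$, apply Hölder's inequality to $\hat\Delta_i$, $\hat\Delta_j$ and three other factors, and bound any remaining factors by constants. By (19), and (18) with $N=1$, we get $I_{ij}(R)\le C(\epsilon R)^{9/5}$. Since $9/5>3/2$, these terms of (17) sum to $O(\epsilon^{3/2})$.

For $1/\epsilon<R\le\epsilon^{-2}$, use $|\hat\Delta_j|\le|\hat\mu_j|+|\hat\gamma|$ and Hölder's inequality. If $q\ge6$, then (18) with $p=11/2$ gives $I_{ij}(R)\le C(\epsilon R)^{4/3}$. Since $4/3<3/2$, these terms also sum to $O(\epsilon^{3/2})$. If $q=5$, then $I_{ij}(R)\le C(\epsilon R)^{3/2+2\delta}$, and they sum to $O(\epsilon^{3/2-2\delta})$.

For $R>\epsilon^{-2}$, the bound $I_{ij}(R)\le CR^2$ and the exponential factor make the sum negligible. Q.E.D.

**Proof of Corollary 1:**

It remains to bound the linear term. Let $\psi$ be an even cutoff with values in $[0,1]$ and uniformly bounded derivatives up to order $l$. Choose it to equal one for $|x|\le M'=2\sqrt{\log(1/\epsilon)}$ and zero for $|x|\ge M'+1$. By (7), $E\{1-\psi(T_j)\}=O(\epsilon^2)$, so we may replace $g$ by $\psi g$.

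Both $\mathcal K$ and $\hat\gamma$ are even in $\xi_1$. Thus (16) gives
$$\psi(x)g(x)=\int\mathcal K(\xi)\hat\gamma(\xi)^{q-1}h_\xi(x)\,d\xi,\qquad h_\xi(x)=\psi(x)e^{zx^2}\cos(\xi_1x).$$
By (5) with integration by parts, and by (7),
$$|Eh_\xi(T_j)-Eh_\xi(Z_1)|\le C\epsilon^{-5\beta}\min\{\epsilon(1+|\xi|),\ \epsilon^2(1+|\xi|)^l\}.$$
For $\eta\in[0,1]$, this is at most $C\epsilon^{1+\eta-5\beta}(1+|\xi|)^{1+\eta(l-1)}$. It is integrable against $|\mathcal K||\hat\gamma|^{q-1}\le C(1+|\xi|)^{-1-q/2}$ when $2\eta(l-1)<q-4$. Because $l\le q-4$, some $\eta>1/2$ has this property. Choose $5\beta<\eta-1/2$. Q.E.D.

**Proof of Proposition 2:**

Since $\rho>1/q$, the set $\{S_1=S_2=1/\rho\}$ is a sphere of dimension $q-2$ and positive radius. Choose a point $x^*$ on it with no coordinate equal to 1. Choose a smooth $\chi:\mathbb R\to[0,1]$, with compact support not containing 1, that is positive at every coordinate of $x^*$.

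Let $\varphi$ be the standard normal density. For large $\omega$ and a phase $\vartheta$, let $T_j$ have density
$$A^{-1}\varphi(x)\big[1+\chi(x)\cos\{\omega(x^2-2x)+\vartheta\}\big].$$
The derivative of $x^2-2x$ does not vanish on the support of $\chi$. Integration by parts therefore shows, uniformly in $\vartheta$, that $A=1+O(\omega^{-4})$, that the distance in (5) is $O(1/\omega)$, and that the difference in (7) is $O(\omega^{-2}\|h\|_{C^2})$. Hence (5) and (7) hold if $\omega$ is a large constant multiple of $1/\epsilon$.

Let $F$ be the transform of $\chi\varphi\,dx$ in the sense of Step 2, and put $\xi^*=(2\omega,-\omega)$. The law $\mu$ of $T_j$ has
$$A\hat\mu(\xi)=\hat\gamma(\xi)+\tfrac12e^{i\vartheta}F(\xi-\xi^*)+\tfrac12e^{-i\vartheta}F(\xi+\xi^*).$$
By (8) and (13), $F$ and $\hat\gamma$ belong to $L^q$, so (16) applies. Expand the $q$th power. The term $\hat\gamma^q$ gives $P_0(w)$.

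For a small fixed $c_1>0$, integration by parts gives $F(\xi\pm\xi^*)=O(\omega^{-4})$ on $|\xi|\le c_1\omega$. This disc contributes $O(\omega^{-2})$ to each of the other terms. Outside it, $|\mathcal K|\le C\omega^{-3/2}$.

A product of $q$ translates of fixed $L^q$ functions tends to zero in $L^1$ if two of the translations move infinitely far apart. (Approximate the factors by compactly supported functions and use Hölder's inequality.) Thus every mixed term is $o(\omega^{-3/2})$. This includes the terms that make up the sum in (6).

There remain the two pure powers of $F$, which contribute complex conjugate amounts. For fixed $\xi'$, the explicit form of $\mathcal K$ and the assumption $y\to0$ give
$$\omega^{3/2}e^{i\omega(y+1/\rho)}\mathcal K(\xi^*+\xi')\to c_2e^{-i(\xi_1'+\xi_2')/\rho},\qquad c_2\ne0.$$
Let $f$ be the density of $(S_1,S_2)$ under the product of $q$ copies of $e^{\beta x^2}\chi\varphi\,dx$. It is continuous because $F^q$ is integrable. The map $(S_1,S_2)$ has rank two at $x^*$, so $f(1/\rho,1/\rho)>0$. Dominated convergence and Fourier inversion now yield, uniformly in $\vartheta$,
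$$P(T\in\mathcal C)-P_0(w)=\omega^{-3/2}\Big[2^{3-q}\pi^2f(1/\rho,1/\rho)\,\mathrm{Re}\{c_2e^{iq\vartheta-i\omega(y+1/\rho)}\}+o(1)\Big].$$
Choose $\vartheta$ so that the real part equals $-|c_2|$. Q.E.D.

## Appendix B: Proofs for the LIFT measures

Here $\pi$ is again the %response, and constants may depend on $K$. We use the following consequence of Götze and Zaitsev (2014, Corollary 2.3). A fixed linear change of variables reduces it to their normalization.

*Quadratic form theorem.* Let $Q$ be a nondegenerate quadratic form on $\mathbb R^q$, $q\ge5$. Let $V_1,\dots,V_N$ be iid centered vectors whose covariance matrix has eigenvalues in $[1/2,2]$. For all $a\in\mathbb R^q$ and $y\in\mathbb R$, the probability $P\{Q(a+N^{-1/2}\sum V_i)\le y\}$ differs from its one-term Edgeworth approximation by at most $C_Q(1+|a|^3)E|V_1|^4/N$.

Let $\tilde r$ be the $(n+1)$th smallest rank in the whole sample. Let $k+D_j$ be the number of the $n$ smallest ranks that belong to subsample $j$, so that $\sum D_j=0$. Subsample labels are independent of the ordered ranks. Therefore
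$$u=\sqrt k(\tilde r-r)/r\qquad\text{and}\qquad d=(D_1,\dots,D_q)/\sqrt k$$
are independent. Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $\mathbf1=(1,\dots,1)$.

**Lemma 2** *Let $r\le1-1/K$. Let $V$ be $u$, or $d$, or a standardized binomial variable whose size is comparable to $k$ and whose success probability is bounded away from 0 and 1. Let $V_0$ be centered normal with covariance $(1-r)/q$, $(1-r)\Pi$, or $1$, respectively. There is an odd polynomial $p$ of degree at most three, with bounded coefficients, such that*
$$EF(V)=E[F(V_0)\{1+k^{-1/2}p(V_0)\}]+O(k^{-l/2}),\qquad l=1,2,$$
*uniformly over $F$ whose derivatives of orders $0,\dots,l$ obey a given polynomial bound.*

**Proof:** The density of $\tilde r$ is proportional to $x^n(1-x)^{m-n-1}$. The probability function of $D$ is proportional to $\prod_j\binom b{k+D_j}$. In all three cases, Taylor's and Stirling's formulas show that on $|x|\le k^{1/10}$ the density or probability function of $V$ is proportional to the density of $V_0$ times
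$$1+k^{-1/2}p(x)+O\{(1+|x|^6)/k\}.$$
By Bernstein's inequality for binomial and hypergeometric variables, the contribution of the complement to any moment is smaller than every power of $1/k$. In the discrete cases, replace the lattice sum by an integral over cells centered at the lattice points. The cells have diameter $O(k^{-1/2})$, so the error is $O(k^{-l/2})$. Taking $F=1$ identifies the normalizing constant. Q.E.D.

By successive application, the lemma also holds for a vector made of independent variables of these types. Thus an odd $C^1$ function has expectation $O(k^{-1/2})$, and an even $C^2$ function has its normal expectation up to $O(1/k)$.

**Proof of Proposition 3:**

Replacing $Y$ by $1-Y$ if necessary, assume $\pi\le1/2$. Put
$$\tau^2=k\pi(1-\pi)=v/q,\qquad\epsilon=1/\tau\ge k^{-1/2}.$$
We may assume that $\tau$, and hence $k$, is large. Since $\pi'(x)=\{\Lambda(x)-\pi(x)\}/x$, Condition 1 gives, for $|x-r|\le r/K$,
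$$r^i|\Lambda^{(i)}(x)|\le C\pi\quad(0\le i\le2),\qquad r^i|\pi^{(i)}(x)|\le C\pi\quad(0\le i\le3).\tag{20}$$

Put $X=n\tilde\pi$, $X_j=k\tilde\pi_j$, and
$$T=\epsilon\{(X/q-k\pi)\mathbf1+\Pi(X_1,\dots,X_q)^\top\}.\tag{21}$$
Interval (2) covers $\pi$ exactly when $T\in\mathcal C$, with $w=c/(qv)$ in (3). Define $G(a)=P(Z+a\in\mathcal C)$. Its derivatives of each order are bounded, uniformly in $c$. The function $G$ is even, and it is also invariant under reflection in the hyperplane $\mathbf1^\perp$.

*Step 1: conditioning on the cutoff.* Let $\mathcal F$ be generated by $\tilde r$, $D$, and the label of the subject with rank $\tilde r$. Given $\mathcal F$, the subsamples are independent. Subsample $j$ has $k+D_j$ independent uniform ranks below $\tilde r$. Apart from the cutoff subject, its other ranks are independent and uniform above $\tilde r$.

We work on the event $|u|+|d|\le k^{1/10}$, whose complement is negligible. Write $O_*(x)$ for a quantity bounded by $Cx(1+|u|+|d|)^C$. In Steps 1–4, moments and norms are conditional on $\mathcal F$.

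Call a subject *disputed* if it is contacted under exactly one of the whole sample rule and its subsample rule. Subsample $j$ has $|D_j|$ disputed subjects, namely those nearest to $\tilde r$ on one side. Let $W_j$ be the number of responders among them. Let $X_j'$ count the responders in subsample $j$ with rank below $\tilde r$. Then
$$X=\sum_jX_j',\qquad X_j=X_j'-\mathrm{sgn}(D_j)W_j,\qquad X_j'\sim Bin(k+D_j,\pi(\tilde r)).\tag{22}$$
The moment formulas for uniform order statistics show that the $i$th disputed rank $U_{ji}$, counted from the cutoff, satisfies
$$E|U_{ji}-\tilde r|=i/b+O_*(1/b),\qquad\|U_{ji}-EU_{ji}\|_8=O_*(k^{1/4}/b).\tag{23}$$
In particular, $\|(U_{ji}-r)/r\|_8=O_*(k^{-1/2})$.

By Bernstein's inequality, the conditional probability that any disputed rank is farther than $rk^{-1/4}$ from $r$ is at most $Ce^{-k^{3/4}/C}$. All counts are at most $n$, so this event affects none of the error bounds below. Outside it, (20) applies.

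*Step 2: removing the lattice.* Let $r_j$ be the smallest disputed rank in subsample $j$ if $D_j>0$, and put $r_j=\tilde r$ otherwise. Given the disputed subjects, the $k_j=\min(k,k+D_j)$ subjects contacted under both rules have iid responses with success probability $p_j=\pi(r_j)$.

Put $k_*=\min_jk_j$. Enlarge $\mathcal F$ to $\mathcal G$ by revealing the ranks and responses of the disputed subjects, and the responses of $k_j-k_*$ randomly chosen members of each of these groups. Given $\mathcal G$, the vector $\tau T$ is a constant plus a vector of independent $Bin(k_*,p_j)$ variables. Let $a=E(T\mid\mathcal G)$, and let $v_j=\epsilon^2k_*p_j(1-p_j)$ be the conditional variances. By (20) and (23),
$$\|v_j-1\|_2+\|p_j-\pi\|_2=O_*(k^{-1/2}),\qquad\|v_j-Ev_j\|_2=O_*(k^{-3/4}).\tag{24}$$

Outside the negligible event, $v_j\in[1/2,2]$ and the quadratic form theorem applies, with fourth moment factor $O(\epsilon^2)$. The conditional third cumulants are $\epsilon v_j(1-2p_j)$. Expanding the Edgeworth approximation about $v_j=1$ and $p_j=\pi$ gives
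$$P(T\in\mathcal C\mid\mathcal G)=G(a)+\tfrac12\sum_j(v_j-1)\partial_j^2G(a)+\tfrac{\epsilon(1-2\pi)}6\sum_j\partial_j^3G(a)+R_1,\tag{25}$$
where
$$|R_1|\le C\Big\{\epsilon^2(1+|a|^3)+\sum_j(v_j-1)^2+\epsilon\sum_j|p_j-\pi|\Big\}.$$

*Step 3: averaging over the disputed subjects.* Let $\bar a=E(T\mid\mathcal F)$. By (20) and (23),
$$\tau(a-\bar a)=\zeta_1+\zeta_2+\zeta_3,\qquad\|\zeta_3\|_4=O_*(1),$$
where $\zeta_1$ and $\zeta_2$ are as follows.

The vector $\zeta_1$ has independent coordinates $k\pi'(r)(r_j-Er_j)$. When $D_j>0$, we have $1-r_j/\tilde r\sim Beta(D_j,k+1)$. The coordinates therefore have second and third moments $O_*(\pi\sqrt k)=O_*(\tau)$, and fourth moments $O_*(\tau^2)$.

The vector $\zeta_2$ is a linear combination, with bounded coefficients, of the $O_*(\sqrt k)$ revealed responses, each centered given the disputed ranks. Given those ranks, the responses are independent with success probabilities $O(\pi)$, so the cumulants of $\zeta_2$ up to order four are $O_*(\tau)$. Its covariance given those ranks differs from an $\mathcal F$-measurable matrix by $O_*(1)$ in $L^2$.

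A third moment with one factor from $\zeta_2$ and two from $\zeta_1$ vanishes. One with two factors from $\zeta_2$ and one from $\zeta_1$ is $O_*(\tau^{1/2})$, by the preceding sentence. Terms involving $\zeta_3$ are $O_*(\tau)$ by Hölder's inequality. Hence $a-\bar a$ has second moments $O_*(\epsilon)$, and third and fourth moments $O_*(\epsilon^2)$.

Expand (25) about $\bar a$ and average, using (24). The bound $\bar a=O_*(1)$, needed for $R_1$, follows from (27) below. Put $\Sigma=\mathrm{cov}(T\mid\mathcal F)=\mathrm{diag}(Ev_j)+\mathrm{cov}(a)$. We obtain
$$P(T\in\mathcal C\mid\mathcal F)=G(\bar a)+\tfrac12\mathrm{tr}\{(\Sigma-I)\nabla^2G(\bar a)\}+\tfrac{\epsilon(1-2\pi)}6\sum_j\partial_j^3G(\bar a)+O_*(\epsilon^2).\tag{26}$$

*Step 4: the conditional mean and covariance.* By (20) and (23), for either sign of $D_j$,
$$E\{\mathrm{sgn}(D_j)W_j\}=D_j\Lambda+\Lambda'(r)\{D_j(\tilde r-r)-D_j^2/(2b)\}+O_*(k^{-1/2}).$$
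Expand $\pi(\tilde r)$ to second order in (22) and substitute into (21). This gives
$$\bar a=a_0+\epsilon A(u,d)+O_*(\epsilon^2),\qquad a_0=\lambda(u\mathbf1-d).\tag{27}$$
Here $A$ is a vector of quadratic forms with bounded coefficients, and $|\lambda|\le K$.

Next put $\tau_u^2=\tau^2+\sqrt k(1-2\pi)(\Lambda-\pi)u$. Up to errors $O_*(1)$,
$$\mathrm{var}X=q\tau_u^2,\qquad\mathrm{var}X_j'=\tau_u^2+D_j\pi(1-\pi),\qquad\mathrm{var}W_j=|D_j|\Lambda(1-\Lambda).$$
If $D_j\le0$, then $X_j=X_j'+W_j$ with independent terms. If $D_j>0$, then $X_j'=X_j+W_j$, and (23) gives
$$\mathrm{cov}(X_j,W_j)=\mathrm{cov}\Big(k\pi(r_j),\sum_i\Lambda(U_{ji})\Big)=O_*(k^{1/4})\,O_*(k^{-1/4})=O_*(1).$$
In both cases, up to errors $O_*(1)$,
$$\mathrm{var}X_j=\tau_u^2+D_j\{\pi(1-\pi)-\Lambda(1-\Lambda)\},$$
$$\mathrm{cov}(X,X_j)=\tau_u^2+D_j\pi(1-\pi)-\max(D_j,0)\Lambda(1-\Lambda).$$
The $X_j$ are conditionally independent. Substitution into (21) gives
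$$\Sigma=I+k^{-1/2}\{B(u,d)+\mathbf1h(d)^\top+h(d)\mathbf1^\top\}+O_*(\epsilon^2),\tag{28}$$
where $B$ is linear with bounded coefficients, $h(d)\perp\mathbf1$, and $|h(d)|\le C|d|$.

*Step 5: two cancellations.* Insert (27) and (28) into (26):
$$P(T\in\mathcal C\mid\mathcal F)=G(a_0)+\epsilon F(u,d)+k^{-1/2}\mathbf1^\top\nabla^2G(a_0)h(d)+O_*(\epsilon^2).$$
The function $F$ is smooth, with polynomial bounds on its derivatives. It is odd in $(u,d)$ because $G$ is even. By Lemma 2, the second term has expectation $O(\epsilon k^{-1/2})$.

The third term comes from centering the interval at the whole sample estimate, and it need not be odd in $(u,d)$. However, $d$ and $h(d)$ lie in $\mathbf1^\perp$, so the reflection symmetry of $G$ makes it odd in $u$ for each fixed $d$. Since $u$ and $d$ are independent, Lemma 2 shows that its expectation is $O(1/k)$.

Finally, the normal approximation to $u\mathbf1-d$ has covariance $(1-r)I$. Lemma 2 gives
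$$EG(a_0)=P\big(\sqrt{1+(1-r)\lambda^2}\,Z\in\mathcal C\big)+O(1/k).$$
This probability is the value of $P_0$ in the proposition, and every error is $O(\epsilon^2)=O(1/v)$. Q.E.D.

**Proof of Corollary 3:**

By Proposition 3 and (4), the coverage is at least
$$1-\alpha+C^{-1}\min(c/v,1)-C/v,$$
with $C$ independent of $c$. This is at least $1-\alpha$ once both $c$ and $v$ are at least $v_0=C^2$.

Suppose that $v<v_0$, and again take $\pi\le1/2$. We have $EX=nE\pi(\tilde r)$. By (20), $\pi(\tilde r)\le C\pi$ unless $|\tilde r-r|>r/K$, an event of probability at most $Ce^{-n/C}$. Hence $E|X-n\pi|\le C(v_0+1)$. Noncoverage requires $|X-n\pi|>t\sqrt c$. By Markov's inequality, this has probability at most $\alpha$ when $c$ is large enough.

With $c$ so chosen, the upper bound follows from Proposition 3 and (4). Q.E.D.

**Proof of Corollary 2:**

We verify (5), and (7) with $l=2$, for $\epsilon=Ck^{-1/2}$. Consider one subsample, and let $T_1$ be its estimate standardized by the asymptotic standard deviation. Let $r_1$ be its $(k+1)$th smallest rank, and let $Y_0$ be the response at that rank. Put $\bar\pi(x)=(1-x)^{-1}\int_x^1\Lambda$.

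Given $r_1$, the numbers of contacted and uncontacted responders are
$$N_1\sim Bin(k,\pi(r_1)),\qquad N_2\sim Y_0+Bin(b-k-1,\bar\pi(r_1)),$$
with independent components. Each estimate is either affine in $(N_1,N_2)$ or a multiple of $N_1/(N_1+N_2)$. The event $N_1+N_2=0$ has exponentially small probability.

Let $V$ consist of $u_1=\sqrt k(r_1-r)/r$ and the two conditionally standardized binomials. We discard the negligible event $|V|>k^{1/10}$. Apply Lemma 2 first to the binomials and then, with $q=1$, to $u_1$. The binomial polynomials depend smoothly on $r_1$, so their coefficients may be evaluated at $r$ at a cost $O(1/k)$. Thus the conclusion of the lemma holds for $V$.

Taylor's formula gives
$$T_1=\ell(V)+k^{-1/2}\{A(V)+a_1Y_0\}+O\{(1+|V|^3)/k\},$$
where $\ell$ is linear, $\ell(V_0)$ is standard normal, $A$ is an even polynomial, and $a_1$ is a constant. Also $E(Y_0\mid V)=\Lambda+O(|u_1|/\sqrt k)$. For even $h$ with $\|h\|_{C^2}\le1$, it follows that
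$$Eh(T_1)=Eh(\ell(V))+k^{-1/2}E[h'(\ell(V))\{A(V)+a_1\Lambda\}]+O(1/k).$$
The second integrand is odd, so Lemma 2 proves (7).

Each event $\{T_1\le x\}$ is a half-plane in $(N_1,N_2)$. Apply the Berry–Esseen theorem given $r_1$. The conditional means are affine in $u_1$ up to $O(1+u_1^2)$, and the conditional variances are constant up to a relative error $O\{(1+|u_1|)/\sqrt k\}$. Averaging with Lemma 2 shows that all half-plane probabilities agree with those of the asymptotic bivariate normal law up to $O(k^{-1/2})$.

For an affine estimate, this normal probability is $\Phi(x)$. For the ratio, it is $\Phi[x\{1+O(|x|/\sqrt k)\}]=\Phi(x)+O(k^{-1/2})$ on $|x|\le k^{1/4}$, and monotonicity handles larger $|x|$. This proves (5), and Corollary 1 applies. Q.E.D.
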